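# Uncertainty Decomposition for All Proper Losses at the Optimal Label Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahdritz, Gollakota, Gopalan, Peale and Wieder proved that a higher-order calibrated predictor reports the true aleatoric and epistemic uncertainty of each of its level sets. We determine how much annotation this conclusion requires. For any fixed number $\ell\ge3$ of classes, $\Theta(\epsilon^{-(\ell+2)/2})$ labels per level set are necessary and sufficient for one predictor to give $\epsilon$-accurate decompositions for the Shannon entropy and all bounded proper losses at once. Their theorems give $O(\epsilon^{-(2\ell+2)})$, and we show that every method collecting equally many labels per instance is polynomially suboptimal. We also find the minimax tradeoff between instances and labels, up to constants for $\ell\notin\{2,5\}$ and up to one logarithm in those two cases. For the Shannon entropy alone, the optimal cost is $\Theta(\ell/(\epsilon^2\log\ell))$ with absolute constants. The main new tool is a bound on the fat-shattering dimension of second differences of convex functions.

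## 1 Introduction

A classifier may be unsure because its input is ambiguous (aleatoric uncertainty) or because it fails to separate inputs whose labels behave differently (epistemic uncertainty). Ahdritz et al. [AGG+24] gave this distinction a distribution-free meaning. Their predictors output mixtures of label distributions. Their main theorem says that if the predicted mixture is the true mixture on its level set, a property called *higher-order calibration*, then both reported uncertainties are correct there. Approaching this hypothesis requires several independent labels per instance.

Consider a laboratory that pays pathologists to grade slides. It can have many slides read a few times, or a few slides read many times. The resulting predictor will serve clinics that weigh errors differently, so the relevant loss, and with it the relevant entropy, is unknown when the readings are bought. This leads to our question:

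> *How many labels are needed, and how should they be spread over instances, for an uncertainty decomposition to be correct for every loss?*

Our contributions are as follows.

1. We obtain the conclusion of the main theorem of [AGG+24], simultaneously for the Shannon entropy and all bounded proper losses, at the minimax rate. This answers their open question on trading labels per instance against instances.
2. We show that no single snapshot length attains this rate.
3. For the Shannon entropy, we find the optimal label cost jointly in the accuracy and the number of classes.
4. We give the sharp quantitative form of their equivalence between correct decompositions and higher-order calibration.

### 1.1 Technical overview

Let $\mathcal Y$ be a set of $\ell$ labels and let $f^*(x)\in\Delta\mathcal Y$ be the true label distribution at $x$. Fix a partition of the instances, such as the level sets of a trained model. The *Bayes mixture* $f^*([x])$ is the law of $f^*$ at a random instance of the cell $[x]$. For a mixture $\pi\in\Delta\Delta\mathcal Y$ and a concave entropy $G$, the aleatoric, predictive and epistemic uncertainties are
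$$\mathrm{AU}_G(\pi)=\mathbb E_{p\sim\pi}G(p),\qquad \mathrm{PU}_G(\pi)=G(\mathbb E_{p\sim\pi}p),\qquad \mathrm{EU}_G=\mathrm{PU}_G-\mathrm{AU}_G .$$
Let $H$ be the Shannon entropy, and let $\mathcal G$ be the set of entropies of proper losses with values in $[0,1]$.

**Definition 1.1 (Decomposition calibration).** Put
$$\mathrm{err}(\pi,\pi')=\sup_{G\in\mathcal G\cup\{H\}}\Big(|\mathrm{AU}_G(\pi)-\mathrm{AU}_G(\pi')|+|\mathrm{PU}_G(\pi)-\mathrm{PU}_G(\pi')|\Big).$$
A predictor $f:\mathcal X\to\Delta\Delta\mathcal Y$ is *$\epsilon$-decomposition calibrated* if $\mathrm{err}(f(x),f^*([x]))\le\epsilon$ for all $x$.

For $G=H$, this gives both conclusions of [AGG+24, Theorem 1.2] to within $\epsilon$. The reported aleatoric uncertainty is the average true entropy on the cell, and the reported epistemic uncertainty is the average KL divergence to the cell's centroid. The same then holds for every bounded proper loss and its divergence.

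Let $R(N,B)$ be the minimax expected value of $\mathrm{err}$ on a cell, for learners that use $N$ instances and $B$ labels in total. The labels may be allocated adaptively.

**Theorem 1.2 (Optimal uncertainty decomposition).** *Fix $\ell\ge3$ with $\ell\ne5$. For all $2\le N\le B$,*
$$R(N,B)=\Theta\Big(N^{-1/2}+N^{-2/(\ell-1)}+B^{-2/(\ell+2)}\Big).$$
*The lower bound holds for every $\ell\ge2$. The upper bound holds for $\ell=5$ with the terms in $N$ multiplied by $\log N$, and for $\ell=2$ with the term in $B$ multiplied by $\log B$. It is attained by a nonadaptive learner.*

*In particular, for every $\ell\ge3$, expected error $\epsilon$ costs $\Theta(\epsilon^{-(\ell+2)/2})$ labels.*

For fixed $\ell$, the comparison with earlier routes is as follows.

| Route | Labels per cell |
|---|---|
| Theorems 3.4 and 3.6 of [AGG+24] | $O(\epsilon^{-(2\ell+2)})$ |
| The same with empirical Wasserstein rates, as their appendix suggests ($\ell\ge4$) | $O(\epsilon^{-(\ell+1)})$ |
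| Best possible with one snapshot length (Theorem 4.1) | $\epsilon^{-\max\{4,(\ell+3)/2\}+o(1)}$ |
| Theorem 1.2, $\ell\ge3$ | $\Theta(\epsilon^{-(\ell+2)/2})$ |
| Theorem 1.2, $\ell=2$ | $O(\epsilon^{-2}\log^2(1/\epsilon))$ |

The exponent grows with $\ell$ because all losses are served at once. For the Shannon entropy alone the cost is sublinear in $\ell$.

**Theorem 1.3 (Shannon entropy).** *There is an absolute $\epsilon_0>0$ such that the following holds for all $\ell\ge2$ and $0<\epsilon\le\epsilon_0$. If the supremum in $\mathrm{err}$ is restricted to $G=H$, then $\Theta(\ell/(\epsilon^2\log\ell))$ labels are necessary and sufficient for expected error $\epsilon$. The implied constants are absolute.*

### 1.2 Learning from snapshots of many lengths

A *$k$-snapshot* consists of $k$ independent labels of one instance. We estimate $\mathrm{AU}_G$ from many short snapshots, and correct the bias using fewer and fewer long ones. Each correction compares $G$ at the histogram $z$ of a snapshot with $G$ at the histograms $z\pm u$ of its two halves. It is therefore a second difference of $G$, with step $|u|\approx\sigma=k^{-1/2}$.

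The difficulty is to control the corrections for all $G$ together. In dimension $d=\ell-1$, Lipschitz convex functions have about $\eta^{-d/2}$ degrees of freedom at resolution $\eta$. We prove that their second differences with step at most $\sigma$ have only $O(\sigma\eta^{-(d+1)/2})$. The longest snapshots have $\sigma\approx\eta\approx\epsilon$. So about $\epsilon^{-(d-1)/2}$ of them suffice, each of length $\epsilon^{-2}$, which gives the exponent in Theorem 1.2.

### 1.3 Related work

**Higher-order calibration.** The framework is that of [AGG+24], which extends the pair prediction of [JTDM24]. Ciosek et al. [CRGF26] study minimax estimation of a perturbed second-order calibration error. Peale et al. [PDG+26] build routers that serve every bounded proper loss from one higher-order calibrated predictor, which is a use for guarantees uniform in the loss. For first-order forecasts, evaluation by all bounded proper losses appears in U-calibration [KPST23].

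**Mixture learning and entropy estimation.** Wasserstein recovery of mixtures from snapshots is studied in [LRSS15, TKV17, VKVK19]. Entropy estimation for a single distribution is settled in [VV11, JVHW15, WY16]. Theorem 1.3 uses the estimator and the moment-matching priors of [WY16].

**Multilevel estimation.** Telescoping over accuracy levels is due to Heinrich and Giles [Hei01, Gil08]. The half-sample correction is the known antithetic estimator for nested expectations [BHR15, BG15, GG19]. Adaptive sampling for such functionals is studied in [WBH+22] and recently in [Dew26]. To our knowledge, those results on nested expectations treat one functional at a time. We contribute a uniform analysis over all Lipschitz concave functions, with a matching lower bound.

**Convex geometry.** The metric entropy of convex functions is due to Bronshtein [Bro76]. Our covering lemma is in the spirit of volume-sensitive polytope approximation [AM23]. Its proof borrows Klartag's idea of integrating the Hessian determinant of a log-Laplace transform [Kla06], and the self-concordance of that transform [BE15]. Distances defined by convex Lipschitz test functions also occur in the comparison of information structures [GPR22].

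## 2 Formal setup and notation

**Notation.** Let $d=\ell-1$. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\mathbb B$ is the closed unit ball of $\mathbb R^d$. Constants in $\lesssim$ may depend on $\ell$, except in Theorems 1.3 and 3.1 and their proofs, where they are absolute.

The class $\mathcal G$ consists of the functions $G(p)=\inf_{a\in A}\langle a,p\rangle$ with $\emptyset\ne A\subseteq[0,1]^\ell$. Identifying a distribution with its first $d$ coordinates places the simplex inside $\mathbb B$. Let $\mathcal F$ be the class of convex $1$-Lipschitz functions on $\mathbb R^d$. We use two immediate facts.

* If $G\in\mathcal G$, then $-G/\sqrt d$ extends to a member of $\mathcal F$.
* If $F$ is a supremum of affine functions bounded in absolute value by $K$ on the simplex, then $\frac12-\frac F{2K}\in\mathcal G$.

We write
$$\Gamma_F(z,u)=F(z+u)+F(z-u)-2F(z),\qquad d_{\mathcal G}(\pi,\pi')=\sup_{G\in\mathcal G}|\mathrm{AU}_G(\pi)-\mathrm{AU}_G(\pi')|.$$
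Thus $d_{\mathcal G}\le\mathrm{err}$, and $0\le\Gamma_F(z,u)\le2|u|$ for $F\in\mathcal F$.

**Learning setup.** As in the post-hoc method of [AGG+24], we treat one cell at a time. Its Bayes mixture $\pi$ is arbitrary. The learner draws at most $N$ instances, with independent hidden distributions $p\sim\pi$. It makes at most $B$ requests, each returning a fresh label of a drawn instance of its choice, and outputs a mixture $\hat\pi$. Then $R(N,B)=\inf\sup_\pi\mathbb E\,\mathrm{err}(\hat\pi,\pi)$, where the infimum is over learners.

Since $\mathrm{err}$ obeys the triangle inequality, the usual median trick applies. On a partition with $m$ cells, $O(\log(m/\beta))$ runs per cell with expected error $\epsilon$ give an $O(\epsilon)$-decomposition calibrated predictor with probability $1-\beta$.

## 3 Decomposition calibration

### 3.1 Relation to higher-order calibration

Higher-order calibration error is the Wasserstein distance $W_1$ with ground metric $\|\cdot\|_1$. By [AGG+24, Theorem 4.4], $d_{\mathcal G}$ vanishes exactly when $W_1$ does. Away from zero the two can differ quadratically, which is why we aim at the decomposition directly.

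**Theorem 3.1 (Sharp approximate equivalence).** *For all pairs of mixtures,*
$$2d_{\mathcal G}\le W_1\lesssim\sqrt{d_{\mathcal G}\log\ell}.$$
*For all integers $\ell\ge2$ and $m\ge1$, some pair has $W_1\ge1/(2m)$ and $d_{\mathcal G}\lesssim1/(m^2\log\ell)$.*

The proof is in Appendix A.1.

### 3.2 Achieving decomposition calibration

**The learner.** Set
$$s=\frac{d+3}2,\qquad J=\lfloor\log_2B^{2/s}\rfloor,\qquad j_0=\min\{J,\lfloor\log_2(B/N)\rfloor\}.$$
For $j_0<j\le J$ let $n_j=\lceil B2^{-j}\omega_j\rceil$, where $\omega_j=2^{-(J-j)/16}$ if $d\ge2$ and $\omega_j=1/J$ if $d=1$. Every snapshot below comes from a fresh instance.

1. Draw $N$ snapshots of length $2^{j_0}$, with normalized histograms $z_i$. Let $\hat q$ be the normalized histogram of their $N$ first labels.
2. For $j_0<j\le J$, draw $n_j$ snapshots of length $2^j$. Write $z_{ji}\pm u_{ji}$ for the normalized histograms of the two halves of the $i$th one.
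3. For $G\in\mathcal G\cup\{H\}$, define
$$\hat A(G)=\frac1N\sum_{i=1}^NG(z_i)-\sum_{j=j_0+1}^J\frac1{2n_j}\sum_{i=1}^{n_j}\Gamma_G(z_{ji},u_{ji}).$$
4. Output a mixture $\hat\pi$ that minimizes, to within $1/B$,
$$\mathrm{disc}(\pi')=\sup_{G\in\mathcal G\cup\{H\}}\Big(|\mathrm{AU}_G(\pi')-\hat A(G)|+|\mathrm{PU}_G(\pi')-G(\hat q)|\Big).$$

Since $2^J\le B$ and $\sum_j\omega_j\lesssim1$, this uses $O(B)$ labels. Since $n_j\le2B2^{-j}$, it uses at most $5N$ instances. Dividing $N$ and $B$ by a constant meets the budgets exactly. For bounded $N$, the upper bound is trivial.

**Complexity of the corrections.** Call pairs $(z_i,u_i)_{i\le n}$ *$\eta$-shattered* if there are thresholds $r_i$ such that, for each $\xi\in\{\pm1\}^n$, some $F_\xi\in\mathcal F$ satisfies $\xi_i(\Gamma_{F_\xi}(z_i,u_i)-r_i)\ge\eta$ for all $i$.

**Theorem 3.2 (Shattering by second differences).** *If $n$ pairs with $z_i\in\mathbb B$ and $|u_i|\le\sigma\le1$ are $\eta$-shattered, then $n\lesssim\sigma\eta^{-(d+1)/2}$.*

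The idea is that the average of the $F_\xi$ must bend sharply near every $z_i$, which a Lipschitz convex function can do only on a small set. Few affine pieces approximate the average on that set. By convexity, the same subdivision works for a typical $F_\xi$.

In the next two lemmas, $z\pm u$ are the half-histograms of a snapshot of even length $k$. The theorem and both lemmas are proved in Appendix A.

**Lemma 3.3 (Uniform error of one level).** *Let $d\ge2$, $a=s-\frac14$ and $\sigma=k^{-1/2}$. For $n$ independent $k$-snapshots from any mixture,*
$$\mathbb E\sup_{F\in\mathcal F}\Big|\frac1n\sum_i\Gamma_F(z_i,u_i)-\mathbb E\Gamma_F(z,u)\Big|\lesssim\sigma\Big(\frac{\sigma^{-(d-1)/2}}n\Big)^{1/a}.$$

**Lemma 3.4 (Shannon corrections).** *For a $k$-snapshot from any $p$, we have $\mathbb E\,\Gamma_H(z,u)^2\le12\ell^2/k^2$. For every $k\ge1$, its histogram satisfies $H(p)-\mathbb EH(z)=\mathbb E\,\mathrm{KL}(z\|p)\le\ell/k$.*

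**Proof of the upper bound in Theorem 1.2.** We have $\mathrm{err}(\hat\pi,\pi)\le2\,\mathrm{disc}(\pi)+1/B$, so it suffices to bound $\mathbb E\,\mathrm{disc}(\pi)$. Let $\sigma_j=2^{-j/2}$. Then $\sigma_J\lesssim B^{-1/s}=B^{-2/(\ell+2)}$ and $B\ge\sigma_J^{-s}$.

*Predictive uncertainty.* The first labels are i.i.d. from the centroid $\bar p$ of $\pi$. Hence $\mathbb E\sup_{\mathcal G}|G(\hat q)-G(\bar p)|\lesssim N^{-1/2}$. For the Shannon entropy,
$$H(\hat q)-H(\bar p)=-\sum_y(\hat q_y-\bar p_y)\log\bar p_y-\mathrm{KL}(\hat q\|\bar p).$$
The sum is centered with variance at most $N^{-1}\sum_y\bar p_y\log^2\bar p_y\lesssim1/N$, and the divergence has mean at most $\ell/N$.

*Bias.* Each half of a $2^j$-snapshot is a $2^{j-1}$-snapshot. So $\mathbb E\hat A(G)$ telescopes to the expected value of $G$ at the histogram of a $2^J$-snapshot. This is within $O(\sigma_J)$ of $\mathrm{AU}_G(\pi)$, by the Lipschitz property for $\mathcal G$ and by Lemma 3.4 for $H$.

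*Base level.* The class $\mathcal G$ has sup-norm metric entropy $O(t^{-d/2})$ at scale $t$ [Bro76], and $H$ is a single bounded function. By symmetrization and Dudley's bound (A.1), the expected uniform deviation of the first sum in $\hat A$ is $O(N^{-1/2})$ for $d\le3$, $O(N^{-1/2}\log N)$ for $d=4$, and $O(N^{-2/d})$ for $d\ge5$.

*Corrections for $d\ge2$.* Let $\lambda_j=\sigma_j/\sigma_J$, so that $n_j\ge\sigma_J^{-s}\sigma_j^2\lambda_j^{-1/8}$. By Lemma 3.3, level $j$ contributes at most a constant times
$$\sigma_j\big(\lambda_j^{-s+1/8}\big)^{1/a}=\sigma_J\lambda_j^{-1/(8a)}.$$
The contribution of $H$ is $O(\sigma_j^2/\sqrt{n_j})$ by Lemma 3.4, so it obeys the same bound. These terms form a geometric series with sum $O(\sigma_J)$.

*Corrections for $d=1$.* Here $\Gamma_F(z,u)=\int(|u|-|z-t|)_+\,dF'(t)$, and $dF'$ has mass at most $2$. After symmetrizing all levels together with signs $\xi_{ji}$, it suffices to bound
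$$\mathbb E\sup_t\Big|\sum_{j,i}\xi_{ji}\,n_j^{-1}(|u_{ji}|-|z_{ji}-t|)_+\Big|.$$
Each tent is a difference of two nondecreasing functions of $t$ with values in $[0,|u_{ji}|]$. The coefficient vector is thus a difference of two coordinatewise monotone curves in a box whose diagonal has length $\rho=(\sum u_{ji}^2/n_j^2)^{1/2}$.

Squared distances along such a curve are superadditive, so an $r$-separated subset has at most $1+\rho^2/r^2$ points. Dudley's bound gives $O(\mathbb E\rho)$, and $\mathbb E\rho^2\lesssim\sum_j2^{-j}/n_j\le J^2/B$. The entropy $H$ adds $O(\sum_j2^{-j}/\sqrt{n_j})=O(\sqrt{J/B})$. The total is $O(B^{-1/2}\log B)$. ∎

## 4 Lower bounds

**Proof of the lower bound in Theorem 1.2.** Our first two constructions use distributions $p_i^0,p_i^1$ for $i\le M$. For $b\in\{0,1\}^M$, let $\pi_b$ be uniform on $p_1^{b_1},\dots,p_M^{b_M}$. Draw $b$ uniformly, and decode the learner's output as the $\hat b$ minimizing $d_{\mathcal G}(\hat\pi,\pi_{\hat b})$. Then $d_{\mathcal G}(\pi_{\hat b},\pi_b)\le2\,\mathrm{err}(\hat\pi,\pi_b)$.

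*The term in $B$.* Let $o$ be the uniform distribution. Fix $r=r(\ell)>0$ so that every point within $2r$ of $o$ has all $\ell$ probabilities at least $1/(2\ell)$. For $0<\delta\le1$, a maximal packing of the sphere gives $M\gtrsim\delta^{-(d-1)/2}$ unit vectors with $\langle\theta_i,\theta_j\rangle\le1-\delta$ for $i\ne j$. For $t\in\{0,1\}$ and $S\subseteq[M]$, put
$$p_i^t=o+r(1+t\delta)\theta_i,\qquad F_S(z)=\max\Big\{0,\ \max_{i\in S}\big(\langle\theta_i,z-o\rangle-r\big)\Big\}.$$
Since $(1+\delta)(1-\delta)\le1$, we have $F_S(p_j^t)=r\delta t\,\mathbf 1[j\in S]$. Taking for $S$ the larger of $\{i:b_i>b_i'\}$ and $\{i:b_i<b_i'\}$ shows that
$$d_{\mathcal G}(\pi_b,\pi_{b'})\gtrsim\delta\|b-b'\|_1/M.$$

Tell the learner the index $i$ of each instance, which can only help it. Let $T_i$ count its requests on instances of index $i$, and let $P_b$ be the law of the transcript. The chain rule gives $\mathrm{KL}(P_b\|P_{b\oplus e_i})\lesssim\delta^2\,\mathbb E_bT_i$. Since $\sum_iT_i\le B$, Pinsker's and Jensen's inequalities bound the average over $b$ and $i$ of $\mathrm{TV}(P_b,P_{b\oplus e_i})$ by
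$$O\big(\sqrt{\delta^2B/M}\big)=O\big(\sqrt{\delta^sB}\big).$$
This is at most $1/2$ for $\delta=cB^{-1/s}$ with $c$ small. Testing each bit, as in Assouad's lemma, gives $\mathbb E\|\hat b-b\|_1\ge M/4$. The risk is therefore $\Omega(B^{-1/s})$.

*The terms in $N$.* Reveal all $N$ hidden distributions to the learner. Let $M=2N$, and choose the $2M$ points $p_i^t$ at mutual distance at least $h\gtrsim N^{-1/d}$. For a nonempty set $S$ of these points, let
$$F_S(z)=\max_{w\in S}\big(2\langle w,z\rangle-|w|^2\big)=|z|^2-\mathrm{dist}(z,S)^2.$$
Let $S$ be the support of $\pi_b$ and $S'$ the set of all $2M$ points. Then $F_{S'}-F_S$ has mean $0$ under $\pi_b$ and mean at least $h^2\|b-b'\|_1/M$ under $\pi_{b'}$. So $d_{\mathcal G}(\pi_b,\pi_{b'})\gtrsim h^2\|b-b'\|_1/M$.

Each index is unseen with probability at least $1/2$. Hence $\mathbb E\|\hat b-b\|_1\ge M/4$, and the risk is $\Omega(N^{-2/d})$.

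Finally, take two mixtures on two vertices of the simplex, giving the first vertex weight $\frac12\pm cN^{-1/2}$. For small $c$, their $N$-fold products are within total variation $1/2$, while $G(p)=p_1$ separates them by $2cN^{-1/2}$. The risk is $\Omega(N^{-1/2})$. ∎

Choosing a different partition does not avoid the bound in $B$. Realize the first construction with $x$ uniform on $[M]$ and $f^*(i)=p_i^{b_i}$. If $f$ is $\epsilon$-decomposition calibrated for any partition, then the average of the mixtures $f(i)$ is within $\epsilon$ of $\pi_b$ in $d_{\mathcal G}$.

The next result covers every method that learns from $k$-snapshots for a single $k$, including $k$th-order calibration with any post-processing. It is proved in Appendix B.

**Theorem 4.1 (One snapshot length is suboptimal).** *Fix $\ell\ge2$. Among learners that take the same number $k$ of labels from each of $N$ instances, the least $Nk$ achieving expected error $\epsilon$ on every mixture is $\epsilon^{-\max\{4,(\ell+3)/2\}+o(1)}$ as $\epsilon\to0$.*

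## 5 Conclusion

For $\ell\ge3$, a decomposition that is correct for all bounded proper losses costs $\Theta(\epsilon^{-(\ell+2)/2})$ labels per cell. Attaining this cost requires snapshots of different lengths, but no adaptivity.

Our bounds on $R(N,B)$ leave a factor $\log B$ for $\ell=2$ and a factor $\log N$ for $\ell=5$. The constants in Theorem 1.2 depend on $\ell$, and we have not studied the running time of the final fitting step. The learner also needs about $\epsilon^{-2}$ independent labels on some instances, which a small pool of annotators cannot supply.

## A Proofs from Section 3: Decomposition calibration

### A.1 Proof of Theorem 3.1

Each $G\in\mathcal G$ is $\frac12$-Lipschitz for $\|\cdot\|_1$, which gives $2d_{\mathcal G}\le W_1$.

For the other direction we use the classical device of inf-convolution. Let $\phi$ be $1$-Lipschitz for $\|\cdot\|_1$, shifted so that $|\phi|\le1$. Let $o$ be uniform and put $Q(p)=-H(\frac{p+o}2)$. The Bregman divergence of $Q$ is $D(p,q)=\mathrm{KL}(\frac{p+o}2\|\frac{q+o}2)$, which lies between $\|p-q\|_1^2/8$ and $\log(2\ell)$. For $\lambda\ge1$, the function
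$$\phi_\lambda(p)=\min_q\{\phi(q)+\lambda D(p,q)\}$$
therefore satisfies $\phi-2/\lambda\le\phi_\lambda\le\phi$.

Since $D(p,q)-Q(p)$ is affine in $p$, both $\phi_\lambda-\lambda Q$ and $-\lambda Q$ are minima of affine functions bounded by $O(\lambda\log\ell)$. Kantorovich duality gives $W_1\lesssim1/\lambda+\lambda\,d_{\mathcal G}\log\ell$. If $d_{\mathcal G}\log\ell\le1$, optimize $\lambda$. Otherwise use $W_1\le2$.

For sharpness, place $2^h$ labels at the leaves of a binary tree of depth $h=\lfloor\log_2\ell\rfloor$. Let $q_v$ be uniform on the leaves below $v$. If $v$ has children $v0$ and $v1$, put $p_v(t)=(1-t)q_{v0}+tq_{v1}$. Choose uniformly a depth in $\{0,\dots,h-1\}$, a node $v$ at that depth, and one of $m$ equal subintervals of $[\frac14,\frac34]$. Let $\pi$ be the law of $p_v(t)$ with $t$ its midpoint, and let $\pi'$ be the law with $t$ a uniformly random endpoint.

A point of $\pi$ and a point of $\pi'$ are at $\ell_1$ distance at least $1/(2m)$ if they share a node, and at least $1/2$ otherwise. So $W_1\ge1/(2m)$.

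Fix $G\in\mathcal G$ and $v$, and let $g$ be $t\mapsto G(p_v(t))$ minus its chord over $[0,1]$. Concavity gives $g(\frac14),g(\frac34)\le\frac32g(\frac12)$. Hence the slope of $g$ drops by at most $12g(\frac12)$ across $[\frac14,\frac34]$. On each subinterval, the midpoint value exceeds the endpoint average by at most $1/(8m)$ times the slope drop there. Given $v$, the gap in $\mathrm{AU}_G$ thus lies in $[0,\frac3{2m^2}g(\frac12)]$.

Finally, $g(\frac12)=G(q_v)-\frac12(G(q_{v0})+G(q_{v1}))$. Its expectation telescopes over the depths and is at most $1/h$. ∎

### A.2 Covering the set where a convex function bends

**Lemma A.1 (A local norm).** *Let $F\in\mathcal F$ and $0<\eta\le1$. There is a smooth $\Psi:\mathbb R^d\to\mathbb R$ with $\nabla^2\Psi\succeq I$ such that, writing $\|v\|_z^2=v^\top\nabla^2\Psi(z)v$:*

1. *$|\nabla\Psi(z)|\lesssim1/\eta+|z|$.*
2. *If $r=\|z'-z\|_z<1$, then $(1-r)\|\cdot\|_z\le\|\cdot\|_{z'}\le(1-r)^{-1}\|\cdot\|_z$.*
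3. *If $\|v\|_z\le1/4$, then $\Gamma_F(z,v)\le\eta$.*

*Proof.* Let $F_1=F+|\cdot|$, so that $\Gamma_F\le\Gamma_{F_1}$. Its Legendre transform $F_1^*$ is bounded below. The domain of $F_1^*$ lies in $2\mathbb B$ and contains a unit ball. Put $T=2\log(4\cdot2^d)$ and $\tau=\eta/(2T)$, and define
$$\Phi(z)=\log\int e^{(\langle z,y\rangle-F_1^*(y))/\tau}\,dy,\qquad \Psi(z)=\Phi(z)+\tfrac12|z|^2.$$
Let $\mu_z$ be the log-concave probability measure with density proportional to $e^{-V_z}$, where
$$V_z(y)=\big(F_1(z)+F_1^*(y)-\langle z,y\rangle\big)/\tau\ge0.$$

The first three derivatives of $\Phi$ at $z$ in direction $v$ are the mean, variance and third central moment of $\langle v,y\rangle/\tau$ under $\mu_z$. This gives (1) and $\nabla^2\Psi\succeq I$.

A centered log-concave real random variable satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ [BE15]. Hence $|D^3\Psi(z)[v,v,v]|\le2\|v\|_z^3$, that is, $\Psi$ is self-concordant. Property (2) holds for every such function [NN94, Theorem 2.1.1].

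For (3), take $y_0\in\partial F_1(z)$, so that $V_z(y_0)=0$. Convexity gives $V_z(\frac{y_0+y}2)\le V_z(y)/2$. Changing variables, $\int e^{-V_z/2}\le2^d\int e^{-V_z}$. By Markov's inequality, $\mu_z(V_z>T)\le2^de^{-T/2}=1/4$ for every $z$.

Now let $\|v\|_z\le1/4$. By (2), $\|v\|_{z+tv}\le1/3$ for $|t|\le1$. Thus
$$\mathrm{KL}(\mu_z\|\mu_{z\pm v})=\Phi(z\pm v)-\Phi(z)\mp\langle\nabla\Phi(z),v\rangle\le\tfrac1{18},$$
and Pinsker's inequality gives $\mathrm{TV}(\mu_z,\mu_{z\pm v})\le1/6$. Each of the two sets $\{V_{z\pm v}\le T\}$ then has $\mu_z$-measure at least $7/12$, so they share a point $y$. At that point,
$$\Gamma_{F_1}(z,v)=\tau\big(V_{z+v}(y)+V_{z-v}(y)-2V_z(y)\big)\le2T\tau=\eta.\qquad∎$$

**Lemma A.2 (Covering).** *Let $F\in\mathcal F$ and $0<\eta\le\sigma\le1$. Call $z\in\mathbb B$ active if $\Gamma_F(z,u)>\eta$ for some $|u|\le\sigma$. Let $S$ be a finite set of points, each within distance $\sigma$ of an active point. Then there is $W\subseteq S$ with $|W|\lesssim\sigma\eta^{-(d+1)/2}$ such that every $z\in S$ has some $w\in W$ with $\Gamma_F(w,z-w)\le\eta$.*

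*Proof.* Take $\Psi$ from Lemma A.1 and let $\rho(z)=\|\nabla^2\Psi(z)\|_{\rm op}^{-1/2}$, so that $\|v\|_z\le|v|/\rho(z)$. When $|z'-z|<\rho(z)$, property (2) gives $\rho(z')\ge\rho(z)-|z'-z|$. Otherwise this inequality is trivial. So $\rho$ is $1$-Lipschitz. By (3), $\rho<4\sigma$ at active points, and hence $\rho\le5\sigma$ on $S$.

Build $W$ greedily: add any $z\in S$ with $\|z-w\|_w>1/4$ for all previously chosen $w$. When the process stops, (3) gives the covering property.

The ellipsoids $E_w=\{z:\|z-w\|_w\le1/12\}$, $w\in W$, are disjoint. Indeed, if $E_w$ and $E_{w'}$ met, two applications of (2) would give $\|\cdot\|_w\le(12/11)^2\|\cdot\|_{w'}$. Then $\|w'-w\|_w\le(1+(12/11)^2)/12<1/4$, which is impossible if $w'$ was chosen after $w$.

Their union $U$ lies in $3\mathbb B$. By (2), we have $\rho\le6\sigma$ on $U$, and $\int_{E_w}\sqrt{\det\nabla^2\Psi}\gtrsim1$ for each $w$. The divergence theorem and (1) give
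$$\mathrm{vol}(U)\le36\sigma^2\int_{3\mathbb B}\operatorname{tr}\nabla^2\Psi\lesssim\sigma^2/\eta.$$
Since $\nabla\Psi$ is injective, (1) also gives
$$\int_{3\mathbb B}\det\nabla^2\Psi=\mathrm{vol}\big(\nabla\Psi(3\mathbb B)\big)\lesssim\eta^{-d}.$$
By Cauchy–Schwarz, $|W|\lesssim\int_U\sqrt{\det\nabla^2\Psi}\lesssim(\sigma^2/\eta)^{1/2}\eta^{-d/2}$. ∎

### A.3 Proof of Theorem 3.2

Assume $n\ge1$. The second differences lie in $[0,2\sigma]$, so $\eta\le\sigma$ and $r_i\ge\eta$. Let $\xi$ be uniform and put $\bar F=\mathbb E_\xi F_\xi\in\mathcal F$. Then $\Gamma_{\bar F}(z_i,u_i)\ge(r_i+\eta)/2\ge\eta$ for all $i$.

Apply Lemma A.2 to $\bar F$, with tolerance $\eta/80$ and $S=\{z_i,z_i\pm u_i:i\le n\}$. This gives a set $W$ and a center $w(z)\in W$ for each $z\in S$. Choose subgradients $g_{\xi,w}\in\partial F_\xi(w)$, and define on $S$
$$\tilde F_\xi(z)=F_\xi(w)+\langle g_{\xi,w},z-w\rangle,\qquad w=w(z).$$
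The subgradient inequalities at $z$ and at $2w-z$ give
$$0\le F_\xi(z)-\tilde F_\xi(z)\le\Gamma_{F_\xi}(w,z-w).$$
The right side is linear in $F_\xi$, so its mean is $\Gamma_{\bar F}(w,z-w)\le\eta/80$.

The vectors $v_\xi=(\Gamma_{\tilde F_\xi}(z_i,u_i))_{i\le n}$ lie in one linear subspace of dimension at most $D=(d+1)|W|$. They satisfy $\mathbb E_\xi|v_{\xi,i}-\Gamma_{F_\xi}(z_i,u_i)|\le\eta/20$. With the convention $\mathrm{sign}(0)=-1$, it follows that $\mathrm{sign}(v_{\xi,i}-r_i)\ne\xi_i$ with probability at most $1/20$. So at least half of all $\xi$ are within Hamming distance $n/10$ of $\mathrm{sign}(v_\xi-r)$.

The sign patterns of an affine subspace of dimension at most $D$ have VC dimension at most $D$. By Sauer's lemma there are at most $\sum_{i\le D}\binom ni$ of them. If $n\ge10D$, then both this number and the size of a Hamming ball of radius $n/10$ are at most $2^{0.47n}$. This gives $2^{n-1}\le2^{0.94n}$, so $n\le16$, contradicting $n\ge10D\ge20$. Hence $n<10D\lesssim\sigma\eta^{-(d+1)/2}$. ∎

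### A.4 Proof of Lemma 3.3

For $V\subseteq[-1,1]^n$, let $\mathcal N(V,t)$ be the covering number in the normalized Euclidean metric. Dudley's bound says that, for $0<\alpha\le1$ and uniform signs $\xi_i$,
$$\mathbb E\sup_{v\in V}\Big|\frac1n\sum_i\xi_iv_i\Big|\lesssim\alpha+\frac1{\sqrt n}\Big(1+\int_\alpha^1\sqrt{\log\mathcal N(V,t)}\,dt\Big).\tag{A.1}$$
By [MV03, Theorem 1], $\log\mathcal N(V,t)\le C\,\mathrm{fat}(V,ct)\log(2/t)$ for $0<t<1$. Here $C,c$ are absolute constants and $\mathrm{fat}(V,t)$ is the largest number of $t$-shattered coordinates.

First fix $n'$ pairs with $z_i\in\mathbb B$ and $|u_i|\le\kappa\le1$. Let $V$ consist of the vectors $(\Gamma_F(z_i,u_i)/(2\kappa))_i$ for $F\in\mathcal F$, and put $D=\kappa^{-(d-1)/2}$. Since $a>(d+1)/2$, Theorem 3.2 gives
$$\log\mathcal N(V,t)\lesssim Dt^{-(d+1)/2}\log(2/t)\lesssim Dt^{-a}.$$
Since $a>2$, taking $\alpha=\min\{1,(D/n')^{1/a}\}$ in (A.1) yields
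$$\mathbb E_\xi\sup_F\Big|\sum_{i\le n'}\xi_i\Gamma_F(z_i,u_i)\Big|\lesssim\kappa^b(n')^{1-1/a},\qquad b=1-\frac{d-1}{2a}\in(0,1).\tag{A.2}$$

Now consider random snapshots. We always have $|u|\le1$. Given $p$, the vector $ku$ is a sum of $k/2$ independent bounded centered vectors, so $\mathbb E|u|^4\lesssim\sigma^4$. Split the sample into shell $0$, where $|u|\le\sigma$, and shells $m\ge1$, where $2^{m-1}\sigma<|u|\le2^m\sigma$. Shell $m$ has expected size $O(2^{-4m}n)$.

Symmetrize, condition on the sample, and apply (A.2) in each shell with $\kappa=\min\{1,2^m\sigma\}$. By Jensen's inequality and $1-1/a\ge1/2$, the expected deviation is at most a constant times
$$\frac1n\sum_{m\ge0}(2^m\sigma)^b(2^{-4m}n)^{1-1/a}\le\sigma^bn^{-1/a}\sum_{m\ge0}2^{-m}.\qquad∎$$

### A.5 Proof of Lemma 3.4

Let $A_y$ and $A_y'$ count label $y$ in the two halves. Using $\mathrm{KL}\le\chi^2$ and reading $0/0$ as $0$,
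$$0\le-\Gamma_H(z,u)=\mathrm{KL}(z+u\|z)+\mathrm{KL}(z-u\|z)\le\frac2k\sum_y\frac{(A_y-A_y')^2}{A_y+A_y'}.$$
Given $A_y+A_y'=m$, the difference $A_y-A_y'$ is a sum of $m$ signs drawn without replacement from a balanced urn. Convex functions of such a sum have expectation no larger than under sampling with replacement [Hoe63, Theorem 4]. Its fourth moment is therefore at most $3m^2$. Each of the $\ell$ summands thus has $L^2$ norm at most $\sqrt3$, which proves the first claim.

The identity in the second claim follows from $\mathbb Ez=p$, and the bound follows from $\mathbb E\chi^2(z\|p)\le\ell/k$. ∎

## B Proof from Section 4: Theorem 4.1

For the upper bound, use only the base level of our learner, with $k\asymp\epsilon^{-2}$. The estimates in Section 3.2 show that $N=\epsilon^{-\max\{2,d/2\}+o(1)}$ suffices.

For the lower bound, Theorem 1.2 gives $N\gtrsim\epsilon^{-\max\{2,d/2\}}$. Fix $\gamma>0$. It is enough to show that $k\le\epsilon^{-2+\gamma}$ forces $N$ to exceed every fixed power of $1/\epsilon$ as $\epsilon\to0$.

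Fix an integer $L$. Since $|t|$ is not a polynomial, duality gives two laws on $[-1,1]$ that agree in their first $L$ moments and whose values of $\mathbb E|t|$ differ by some $\kappa_L>0$. Put $\delta=16\epsilon/\kappa_L$ and map $t$ to $(\frac{1+\delta t}2,\frac{1-\delta t}2,0,\dots,0)$. For $G(p)=\min\{p_1,p_2\}\in\mathcal G$, the two resulting mixtures differ by $8\epsilon$ in $\mathrm{AU}_G$. Expected error $\epsilon$ therefore requires the two laws of the data to have total variation distance at least $3/4$.

Code the two labels as $\pm1$. A snapshot has density $\mathbb E_t\prod_{i\le k}(1+\delta ty_i)$ with respect to the uniform law. By Parseval's identity, when $k\delta^2\le1$ the two snapshot laws have total variation distance at most
$$\Big(\sum_{m>L}\binom km\delta^{2m}\Big)^{1/2}\le2(k\delta^2)^{(L+1)/2}.$$
So $k\le\epsilon^{-2+\gamma}$ implies $N\ge c_L\epsilon^{-\gamma(L+1)/2}$ for small $\epsilon$. Since $L$ was arbitrary, the proof is complete. ∎

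## C Proof of Theorem 1.3: The Shannon entropy

Put $K=\ell/\log\ell$. We use two results of [WY16], with $C_0$ an absolute constant.

* **Estimation** (Theorem 1 and Proposition 1 there). From $k\ge C_0m/\log m$ samples of a distribution on $m\ge2$ symbols, its entropy can be estimated with root mean squared error $O\big(\frac m{k\log m}+\frac{\log m}{\sqrt k}\big)$. For $k\ge C_0m$, the plug-in estimator has error $O\big(\frac mk+\frac{\log m}{\sqrt k}\big)$.
* **Priors** (Section 3.1 and Appendix F there). For every large $L$, there are random variables $U^0,U^1\in[0,C_0L^2]$ with mean $1$ and equal first $L$ moments such that $|\mathbb EU^0\log U^0-\mathbb EU^1\log U^1|\gtrsim1$.

### C.1 Upper bound

Suppose that $Z_j$ is computed from $k_j$ labels of one instance and has $L^2$ norm at most $v_j$. Put $Q=\sum_jv_j\sqrt{k_j}$. Averaging $\lceil\epsilon^{-2}Qv_j/\sqrt{k_j}\rceil$ independent copies of each $Z_j$ estimates $\sum_j\mathbb EZ_j$ with variance at most $\epsilon^2$. The cost is at most $Q^2/\epsilon^2+\sum_jk_j$ labels.

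We build a sequence whose expectations telescope. For estimation, pad the alphabet so that $\ell=2^h$, and let $p^{(j)}$ be the law of the first $j$ bits of a label.

1. For $j=1,\dots,h$, estimate $H(p^{(j)})$ with error $O(1)$ from $\Theta(2^j/j)$ labels. Take differences of consecutive estimators on the same instance, starting from $H(p^{(0)})=0$. Consecutive targets differ by at most $\log2$, so $v_j\lesssim1$. These terms add $O(\sqrt K)$ to $Q$.
2. Keep estimating $H(p)$, doubling $k$ until $k\ge C_0\ell^2$, and then switch to the plug-in estimator. Each of these $O(\log\ell)$ differences has $v\sqrt k\lesssim K/\sqrt k+\log\ell$. They add $O(\sqrt K+\log^2\ell)=O(\sqrt K)$.
3. Continue doubling $k$, now with $Z=-\Gamma_H(z,u)/2$. By Lemma 3.4, $v\sqrt k\lesssim\ell/\sqrt k$. These terms add $O(1)$.

Stop at the first estimator of $H(p)$ whose length is at least $K/\epsilon^2$. Its bias is $O(\epsilon)$, by the estimation bounds or by Lemma 3.4, and $\sum_jk_j\lesssim K/\epsilon^2$. So $O(K/\epsilon^2)$ labels estimate $\mathrm{AU}_H(\pi)$ with expected error $O(\epsilon)$.

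Single labels of $O(K/\epsilon^2)$ further instances estimate $\mathrm{PU}_H(\pi)=H(\bar p)$ to the same accuracy. Output a mixture on the original simplex whose pair $(\mathrm{AU}_H,\mathrm{PU}_H)$ is closest to the two estimates in $\ell_1$. This at most doubles the error. ∎

### C.2 Lower bound

Let $\ell$ be large and put $L=\lceil3\log_2\ell\rceil$. For $b\in\{0,1\}$, let $U_1,\dots,U_\ell$ be i.i.d. copies of $U^b$ with average $\bar U$. Let $\mu_b$ be the law of $p=(U_y/(\ell\bar U))_y$, taken to be uniform if $\bar U=0$. When $\bar U>0$,
$$H(p)=\log\ell+\log\bar U-\frac1{\ell\bar U}\sum_yU_y\log U_y.$$
By Hoeffding's inequality, the averages of $U_y$ and of $U_y\log U_y$ are within $\ell^{-1/3}$ of their means, except with probability $o(1/\ell)$. Hence $\mathrm{AU}_H(\mu_b)=\log\ell-\mathbb EU^b\log U^b+o(1)$, and the two values differ by $\Omega(1)$.

Let $k=\lfloor\ell/(16eC_0L)\rfloor\asymp K$. We claim that the $k$-snapshot laws of $\mu_0$ and $\mu_1$ are within total variation $1/\ell$. Given the $U_y$, draw independent counts $\mathrm{Poi}(4kU_y/\ell)$. Their sum is at least $k$ except with probability $o(1/\ell)$. In that case, the first $k$ of these labels in a random order form a snapshot from $p$.

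The Poisson means are at most $\Lambda=L/(4e)$, and their first $L$ moments do not depend on $b$. Expanding the Poisson probabilities in power series bounds the total variation distance for one count by $\sum_{n>L}(2\Lambda)^n/n!\le2^{-L}$. The snapshot laws are thus within $\ell2^{-L}+o(1/\ell)\le1/\ell$, as claimed.

For $0<\theta\le1/4$, compare
$$\pi=\tfrac12\mu_0+\tfrac12\mu_1\qquad\text{and}\qquad\pi'=(\tfrac12-\theta)\mu_0+(\tfrac12+\theta)\mu_1.$$
Give the learner extra information. At its first request on an instance, show the first $k$ labels. At request $k+1$ on that instance, reveal $b$ and $p$. Instances are independent, so the chain rule bounds the KL divergence between the transcripts under $\pi'$ and $\pi$ as follows.

* There are at most $B$ steps of the first kind. Each contributes at most $4\theta^2/\ell$, by $\mathrm{KL}\le\chi^2$ and the claim.
* There are at most $B/k$ steps of the second kind. Each contributes $O(\theta^2)$. Indeed, the posterior log-odds of $b$ differ by $O(\theta)$ under the two hypotheses, and the law of $p$ given $b$ and the labels is the same.
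* Later labels contribute nothing.

The divergence is therefore $O(\theta^2B/K)$. Choose $\theta=\Theta(\epsilon)$ so that $\mathrm{AU}_H(\pi)$ and $\mathrm{AU}_H(\pi')$ differ by $8\epsilon$, which is possible for $\epsilon\le\epsilon_0$. Expected error $\epsilon$ forces total variation distance at least $3/4$. By Pinsker's inequality, $B\gtrsim K/\epsilon^2$.

For bounded $\ell$, let $\mu_0$ and $\mu_1$ be point masses at a vertex and at the uniform distribution, and reveal $p$ at the first request. The divergence is $O(\theta^2B)$, so $B\gtrsim\epsilon^{-2}\asymp K/\epsilon^2$. ∎
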